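# LOWER BOUNDS FOR LEARNING PREFERENTIAL ATTACHMENT TREES FROM SMOOTH SIGNALS WITH THE LOG-DEGREE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well the log-degree model for graph learning can perform when it is solved exactly and tuned with knowledge of the true graph. We use a standard benchmark: Gaussian smooth signals with a fixed noise level on a unit-weight preferential attachment tree with $s$ nodes. With at least $C\log^3 s$ signals, the tree can be read directly from the pairwise distances. We show that, with high probability, the model nevertheless fails for all positive values of its two parameters. A learned graph that misses $M$ true edges has at least $s^2/((M+1)\log^7 s)$ edges, so it contains the tree only if it has $s^{2-o(1)}$ edges. For infinitely many signals, this trade-off is tight up to logarithmic factors. If the learned weights may also be thresholded, the fewest edges with which the tree can be contained is $s^{3/2+o(1)}$, and the best-tuned F-measure stays bounded away from one. With positive noise, infinitely many signals and no threshold, the best-tuned F-measure is of order $1/\log s$.

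***Index Terms***— Graph Learning, Graph Signal Processing, Preferential Attachment, Lower Bounds

## 1. INTRODUCTION

Many data sets are signals on the nodes of a network whose edges are not observed. If adjacent nodes tend to carry similar values, one can try to infer the edges by seeking a graph on which the signals are smooth [1]. The log-degree model of Kalofolias [2] does this by minimizing the Dirichlet energy plus a quadratic penalty and a logarithmic barrier on the degrees. The barrier is meant to give a well-connected graph that is still sparse.

Much of the later work on this model concerns computation. Kalofolias and Perraudin [3] scaled it to large graphs. Wang, Yao, Lei, and So [4] developed a globally convergent linearized alternating direction method of multipliers (ADMM). An accelerated dual method [5] and a proof of linear convergence [6] followed. In [4], the parameters are tuned to maximize the F-measure, and one of the three synthetic benchmarks is the preferential attachment (PA) tree [7].

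All these methods approach the same minimizer, so its quality limits what better solvers or tuning can achieve. The closest observation on this point is due to Pu et al. [8]. They remarked that the barrier may conflict with power-law degrees, and reported inaccurate recovery of scale-free graphs in experiments. Rigorous failure results exist for other estimators, such as regularized logistic regression for Ising models [9] and the $\ell_1$-penalized Laplacian likelihood [10]. We know of no published recovery lower bound for the log-degree model on PA trees.

In this paper, we prove such bounds for the benchmark of [4], with at least $C\log^3 s$ signals on $s$ nodes. A learned graph of average degree $k$ has at least $s/(k\log^7 s)$ connected components. It therefore needs $s^{2-o(1)}$ edges to contain a tree that has only $s-1$. Thresholding the weights lowers the exponent from $2$ to exactly $3/2$, and no choice of parameters and threshold makes the F-measure tend to one. These statements hold even without observation noise. The cause is that the barrier suppresses the edges between hubs, and these edges hold a PA tree together.

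## 2. PROBLEM FORMULATION

The PA tree $\mathcal T$ starts with an edge between nodes $1$ and $2$. Each of the nodes $3,\dots,s$ is then joined to one earlier node, chosen with probability proportional to its degree. All edges have weight one. Let $\mathcal E$ be the edge set, $L$ the Laplacian, and $d_{ij}$ the distance in $\mathcal T$.

As in [1, 4], we observe $n$ independent signals with law $\mathcal N(0,L^\dagger+\epsilon I)$, where $\epsilon\ge0$ is fixed. Let $D_{ij}$ be the sum, over the signals, of the squared difference between the values at $i$ and $j$, and let $\bar D=D/n$. Effective resistance equals distance on a tree, so $\bar D_{ij}$ has mean $d_{ij}+2\epsilon$ given $\mathcal T$. By $n=\infty$ we mean that the model receives these means as input. In that case $D_{ij}=\bar D_{ij}=d_{ij}+2\epsilon$, and $n$ is replaced by $1$ in the rescaling below.

For $\alpha,\beta>0$, the log-degree model is

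$$
\min_{W}\ \sum_{i<j}\big(2D_{ij}W_{ij}+\beta W_{ij}^2\big)-\alpha\sum_i\log\sum_{j\ne i}W_{ij},\tag{1}
$$

over symmetric nonnegative $W$ with zero diagonal. It has a unique minimizer $W^*$. Put

$$
w_{ij}=\frac{\beta W^*_{ij}}{n},\qquad v_i=\sum_{j\ne i}w_{ij},\qquad \gamma=\frac{\alpha\beta}{2n^2},\qquad \lambda_i=\frac{\gamma}{v_i}.
$$

With $x_+=\max\{x,0\}$, the optimality conditions of (1) become

$$
w_{ij}=(\lambda_i+\lambda_j-\bar D_{ij})_+,\qquad \lambda_iv_i=\gamma,\qquad\lambda_i>0.\tag{2}
$$

This dual form appears in [5], and the reduction to one parameter in [2, 3].

For a threshold $\theta\ge0$, let $\mathcal E_\theta=\{\{i,j\}:w_{ij}>\theta\}$. Its F-measure is

$$
F(\mathcal E_\theta)=\frac{2|\mathcal E\cap\mathcal E_\theta|}{|\mathcal E|+|\mathcal E_\theta|}.
$$

The *learned graph* has edge set $\mathcal E_0$. We write $\kappa$ for its number of components and $M=|\mathcal E\setminus\mathcal E_0|$ for the number of true edges it misses. The forest $\mathcal E\cap\mathcal E_0$ has $M+1$ components, so $M+1\ge\kappa$.

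We root $\mathcal T$ at node $1$. The depth of $a$ is $h_a$, and $\mathcal T_a$ consists of $a$ and its descendants. A *branch at* $u$ is a component of $\mathcal T-u$. We write $\ell=\ln s$, and "w.h.p." means with probability tending to one as $s\to\infty$. The letters $c,C$ denote positive absolute constants, and $c_\epsilon,C_\epsilon$ may depend on $\epsilon$.

## 3. STRUCTURE OF THE OPTIMAL GRAPH

This section is deterministic. It applies to any tree and any data with

$$
|\bar D_{ij}-d_{ij}-2\epsilon|\le\zeta\quad\text{for all }i\ne j,\tag{3}
$$

where $\zeta=1/16$ for finite $n$ and $\zeta=0$ for $n=\infty$. Define the *radius* $r_i=\lambda_i-\epsilon$. By (2), $w_{ij}$ is within $\zeta$ of $(r_i+r_j-d_{ij})_+$. Thus, up to this error, two nodes are joined when their radii add up to more than their distance.

**Proposition 1.** *(a) For all $i\neq j$, we have $|r_i-r_j|\le d_{ij}+2\zeta$ and $w_{ij}\le(2r_i+3\zeta)_+$.*

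*(b) For all $i$, we have $\lambda_i\le\max_{j\ne k}\bar D_{jk}+\sqrt{\gamma/(s-1)}$. If all $\lambda_i\le\Lambda$, then every node has at least $\max\{1,\gamma/(2\Lambda^2)\}$ learned neighbors.*

The next result is the main mechanism. A node that carries many small branches has a small radius, and two adjacent such nodes cut the learned graph.

**Proposition 2.** *(a) Let $U$ be a union of branches at $u$, each with at most $b$ nodes. Let $\Lambda\ge1$ satisfy $\lambda_i\le\Lambda$ for $i\in U$. If*

$$
b-1\le\frac{\gamma}{4\Lambda^2}\quad\text{and}\quad|U|>33\Lambda(1+64\gamma),
$$

*then $r_u\le1/4$.*

*(b) If $\{u,u'\}\in\mathcal E$ and $r_u,r_{u'}\le1/4$, then no learned edge joins the two sides of this tree edge.*

Increasing $\gamma$ removes this obstruction, but then the radii grow along small branches. No single threshold suits both ends of such a branch.

**Proposition 3.** *Let $B$ be a branch at $u$, and let $i\in B$ have $h:=d_{iu}\ge3$. If $\gamma>4h|B|(\lambda_u+h)^2$, then $r_i>r_u+h/3-1$.*

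For exact data we can say more. Define

$$
\Psi=\sum_a\Big(\sum_{a'\text{ child of }a}\sqrt{|\mathcal T_{a'}|}\Big)^2 .
$$

**Proposition 4.** *Let $n=\infty$. For all $\alpha,\beta>0$, the following hold.*

*(a) $M+1=\kappa$.*

*(b) $|\mathcal E_0|\le(1+8\gamma)\big(2\sum_a|\mathcal T_a|+\Psi\big)$.*

*(c) If $\epsilon>0$ and a node is adjacent to $p\ge1+1/\epsilon$ leaves, then these leaves form a clique in the learned graph.*

At the noise level $\epsilon=0.5$ used in [4], part (c) already applies to the star with four nodes.

## 4. RECOVERY ANALYSIS

From now on, $\mathcal T$ is the PA tree, and either $n=\infty$ or $n\ge C_\epsilon\ell^3$ for a sufficiently large $C_\epsilon$. We need three facts about the random instance. Define

$$
\Pi=\sum_a2^{h_a}\Big(\sum_{i\in\mathcal T_a}2^{-d_{ia}}\Big)^2 .
$$

**Lemma 1.** *W.h.p., all depths are at most $3\ell$, $\Psi\le s\ell^4$, $\Pi\le s^{3/2}\ell^2$, every node $a$ with $|\mathcal T_a|>s/2$ has $h_a\le\sqrt\ell$, and (3) holds.*

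Call a node *$(b,K)$-heavy* if its branches of size at most $b$ contain at least $Kb$ nodes in total.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $b,K\ge1$, and let $m$ be an integer with $1\le m\le c_0s/(K^2b)$. With probability at least $1-C/m$, the tree has at least $c_0m$ pairwise disjoint edges whose endpoints are both $(b,K)$-heavy.*

**Lemma 3.** *Fix $\eta>0$. W.h.p., there are a node $u$, an integer $k\geq 1$, and at least $s^{3/2-\eta}$ pairs $\{i,j\}$ such that $d_{iu}=d_{ju}=3k+6$, $d_{ij}\le2k$, and $i,j$ lie in a branch at $u$ of size at most $s/\ell^9$.*

Each lower bound below holds for all parameters simultaneously. It therefore covers parameters that are tuned using both the data and the true tree.

**Theorem 1.** *W.h.p., for all $\alpha,\beta>0$,*

$$
(M+1)\,|\mathcal E_0|\ \ge\ \kappa\,|\mathcal E_0|\ \ge\ s^2/\ell^7 .
$$

*If $n=\infty$, then w.h.p. also $(M+1)|\mathcal E_0|\le s^2\ell^7$ for all $\alpha,\beta>0$.*

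One may instead learn a dense graph and discard its light edges. The next theorem determines how much this helps.

**Theorem 2.** *Let $N^*$ be the minimum of $|\mathcal E_\theta|$ over all $\alpha,\beta>0$ and $\theta\ge0$ with $\mathcal E\subseteq\mathcal E_\theta$. Then $\ln N^*/\ln s\to3/2$ in probability.*

Finally, we consider the tuning criterion of [4].

**Theorem 3.** *(a) W.h.p., $F(\mathcal E_\theta)\le1-c_\epsilon$ for all $\alpha,\beta>0$ and $\theta\ge0$.*

*(b) Let $\epsilon>0$ and $n=\infty$, and put $F^*=\sup_{\alpha,\beta>0}F(\mathcal E_0)$. Then $F^*\le C/\ell$ w.h.p. Conversely, for each $\delta\in(0,1)$ and all large $s$, we have $F^*\ge\delta/(2\ell)$ with probability at least $1-\delta$.*

These failures are not caused by a lack of information. Under (3), the $s-1$ smallest pairwise distances in $\bar D$ are exactly the tree edges. Even the form of (1) can be kept. Subtract $\min_{i\ne j}\bar D_{ij}+1/2$ from every $\bar D_{ij}$. The new entries are at most $-3/8$ on $\mathcal E$ and at least $3/8$ elsewhere. Then (2) gives $v_i\ge3/8$, so $\lambda_i\le1/6$ whenever $\gamma\le1/16$. Hence the learned graph for the shifted data is exactly $\mathcal T$.

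All proofs are given in Appendix A.

## 5. CONCLUSION AND FUTURE WORK

We showed that exact optimization and ideal tuning do not let the log-degree model recover large PA trees, even when the data determine the tree. Containing the tree requires $s^{2-o(1)}$ edges without thresholding and $s^{3/2+o(1)}$ edges with the best threshold. The theorems are asymptotic, and we have not optimized their constants or logarithmic factors. The upper bound in Theorem 1 and the rate in Theorem 3(b) are proved only for $n=\infty$. It remains open to find the exact trade-off for finite $n$, and to treat PA graphs in which each new node brings several edges.

## A. SUPPLEMENTARY PROOFS

### A.1. Proof of Proposition 1

*Proof.* (a) Suppose that $r_i-r_j>d_{ij}+2\zeta$. By (2), (3) and the triangle inequality, $w_{ik}\ge w_{jk}$ for every $k\ne i,j$. Hence $v_i\ge v_j$, so $\lambda_i\le\lambda_j$, a contradiction. Substituting $r_j\le r_i+d_{ij}+2\zeta$ into $w_{ij}\le(r_i+r_j-d_{ij}+\zeta)_+$ gives the second claim.

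(b) Put $x=(\lambda_i-\max_{j\ne k}\bar D_{jk})_+$. Then $\lambda_i\ge x$ and $v_i\ge(s-1)x$, so $\gamma\ge(s-1)x^2$. If all $\lambda_i\le\Lambda$, then every weight is at most $2\Lambda$, while $v_i\ge\gamma/\Lambda>0$. This gives the bound on the number of neighbors. □

### A.2. Proof of Proposition 2

*Proof.* (a) Suppose that $r_u>1/4$, so that $v_u<4\gamma$. Put $\rho_j=r_j-d_{uj}$ and $H=\{j:\rho_j>-1/8\}$. Every $j\in H\setminus\{u\}$ has $w_{uj}\ge r_u+\rho_j-\zeta>1/16$. Therefore $|H|\le1+64\gamma$.

Let $i\in U\setminus H$. We have $v_i\ge\gamma/\Lambda$. The weight from $i$ to its own branch is at most $2\Lambda(b-1)\le\gamma/(2\Lambda)$. Thus $i$ has weight at least $\gamma/(2\Lambda)$ to nodes outside its branch.

For such a node $j$, we have $d_{ij}=d_{iu}+d_{uj}$. So $w_{ij}>0$ forces $\rho_j>-\rho_i-\zeta\ge1/16$. Then $j\in H$ and $\lambda_j\ge\rho_j>1/16$, which gives $v_j<16\gamma$. Summing these weights over $i$ yields

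$$
|U\setminus H|\,\frac{\gamma}{2\Lambda}\le16\gamma|H|.
$$

Hence $|U|\le(1+32\Lambda)|H|\le33\Lambda(1+64\gamma)$, a contradiction.

(b) Let $i$ be on the side of $u$ and $j$ on the side of $u'$. Then $d_{ij}=d_{iu}+1+d_{u'j}$. By Proposition 1(a),

$$
r_i+r_j-d_{ij}+\zeta\le r_u+r_{u'}-1+5\zeta<0,
$$

so $w_{ij}=0$. □

### A.3. Proof of Proposition 3

*Proof.* Suppose that $x:=r_i-r_u\le h/3-1$. Since $h\ge3$, also $x_+\le h/3-1$. Put

$$
y=h-x-2\zeta,\qquad A=2\lambda_u+3\zeta,\qquad q=(1-y/A)_+ .
$$

Then $y-2x_+\ge3-2\zeta$. Proposition 1(a) gives $y\le2h$ and $w_{uj}\le A$ for all $j\neq u$. It follows that

$$
(w_{uj}-y)_+\le q\,w_{uj}.\tag{4}
$$

We compare the weights at $i$ with those at $u$.

- If $j\notin B\cup\{u\}$, then $d_{ij}=h+d_{uj}$, so $w_{ij}\le(w_{uj}-y)_+\le qw_{uj}$.
- If $j\in B\setminus\{i\}$, then $d_{ij}\ge d_{uj}-h$. Since $x+2\zeta\le h$, we get $w_{ij}\le w_{uj}+2h\le qw_{uj}+4h$ by (4).
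- Finally, $w_{iu}\le qw_{ui}+2h$ by (4).

Summing gives $v_i\le qv_u+4h|B|$. Multiplying by $\lambda_i\le\lambda_u+x_+\le\lambda_u+h$, we obtain

$$
\gamma\le q\Big(1+\frac{x_+}{\lambda_u}\Big)\gamma+4h|B|(\lambda_u+h).\tag{5}
$$

If $q>0$, then $A>y\ge2x_++3-2\zeta$, so $x_+<\lambda_u$. In this case,

$$
q\Big(1+\frac{x_+}{\lambda_u}\Big)\le1-\frac yA+\frac{x_+}{\lambda_u}
=1-\frac{y-2x_+-3\zeta x_+/\lambda_u}{A}
\le1-\frac{3-5\zeta}{A}\le1-\frac1{\lambda_u+h}.
$$

The final bound also holds if $q=0$. So (5) gives $\gamma\le4h|B|(\lambda_u+h)^2$, a contradiction. □

### A.4. Proof of Proposition 4

*Proof.* Here $w_{ij}=(r_i+r_j-d_{ij})_+$ and $|r_i-r_j|\le d_{ij}$.

(a) These two facts give $w_{uu'}\ge w_{ij}$ for every tree edge $\{u,u'\}$ on the path from $i$ to $j$. Hence $\mathcal E_0$ and the forest $\mathcal E\cap\mathcal E_0$ have the same components.

(b) Put $g=1+8\gamma$ and $H_a=\{j:r_j-d_{aj}\ge1/4\}$. If $H_a$ is nonempty, then $r_a\ge1/4$. In that case $v_a\le4\gamma$, and $w_{aj}\ge1/2$ for all $j\in H_a\setminus\{a\}$. Thus $|H_a|\le g$ for every $a$.

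Consider the learned edges $\{i,j\}$ whose last common ancestor is $a$. At most $|\mathcal T_a|$ of them contain $a$, and at most $g|\mathcal T_a|$ have an endpoint in $H_a$.

For each remaining edge, $r_i-d_{ai}$ and $r_j-d_{aj}$ are both below $1/4$ and have a positive sum. So both exceed $-1/4$. Each endpoint therefore lies in $\mathcal T_{a'}\cap H_{a'}$ for some child $a'$ of $a$. This set has at most $\min\{g,|\mathcal T_{a'}|\}\le\sqrt{g|\mathcal T_{a'}|}$ elements. Hence at most $g\big(\sum_{a'}\sqrt{|\mathcal T_{a'}|}\big)^2$ edges remain. Summing over $a$ proves the claim.

(c) Let $u$ be the node, and put $\rho_j=r_j-d_{uj}$. By uniqueness of the minimizer, its $p$ leaves have the same radius. It suffices to show that this radius exceeds $1$.

Suppose not. Let $i$ be one of the leaves, so $\rho_i\le0$, and let $j$ be any learned neighbor of $i$. Since $\rho_i+\rho_j=w_{ij}>0$, we have $\rho_j>0$. For every $k\ne i,j$,

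$$
w_{jk}\ge(\rho_j+\rho_k)_+\ge(\rho_i+\rho_k)_+=w_{ik}.
$$

Thus $v_j\ge v_i$, so $r_j\le r_i\le1$. This gives $d_{uj}=r_j-\rho_j<1$, that is, $j=u$.

Consequently $r_u>0$, and each of the leaves is joined only to $u$. Then $v_u\ge pv_i$, so $1+\epsilon\ge\lambda_i\ge p\lambda_u>p\epsilon$. This contradicts $p\ge1+1/\epsilon$. □

### A.5. The Tree in Continuous Time

We use the standard branching embedding [11, 12]. Give each node one *slot* for each incident edge. Every slot rings after an independent exponential time of rate one. When a slot at $u$ rings, a new node is attached to $u$. The slot is then replaced by two slots at $u$ and one at the new node. The process runs forever, and $\mathcal T$ is its state when the $s$-th node arrives.

The *family* of a slot consists of all slots descended from it. Slots present at the same time have independent, identically distributed families. The size $S(t)$ of a family at time $t$ increases by $2$ at rate $S(t)$. Hence

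$$
\mathbb ES(t)=e^{2t},\qquad\mathbb ES(t)^2=3e^{4t}-2e^{2t}.\tag{6}
$$

The subtree of a newborn node has $N(t)=(S(t)+1)/2$ nodes at age $t$. The number $Y(t)$ of slots at that node itself is a Yule process, so it is geometric with mean $e^t$.

To *restart at $m$* means to reset time to zero when the tree has $m$ edges, and thus $2m$ slots. The $s$-th node then arrives at a time $\sigma_m$ that is a sum of independent exponentials of rates $2k$, for $m\le k\le s-2$. Put $t_m=\frac12\ln\frac{s-1}m$. Then $|\mathbb E\sigma_m-t_m|\le1/2$ and $\operatorname{Var}\sigma_m\le1/(2m)$. By Chebyshev's inequality,

$$
\mathbb P(|\sigma_m-t_m|>x)\le\frac2{mx^2}\qquad(x\ge1).\tag{7}
$$

### A.6. Proof of Lemma 1

*Proof.* Put $\tau=\frac12\ell+\frac14\ln\ell$. By (7), $\sigma_1\le\tau$ w.h.p. The height, $\Pi$ and $\Psi$ never decrease as the tree grows, so it suffices to bound them at time $\tau$.

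1° *Height.* For a family and $z>0$, give each slot the weight $z^j$, where $j$ is its depth below the node at which the family started. Let $Z_z(t)$ be the total weight. A ring of a slot of weight $x$ adds $(1+z)x$, so $\mathbb EZ_z(t)=e^{(1+z)t}$.

The sum of $2^{\text{depth}}$ over all slots of the tree therefore has mean $3e^{3t}$. At time $\tau$, this is $o(s^2)$. Since $2^{3\ell}>s^2$, Markov's inequality shows that the height is at most $3\ell$ w.h.p.

2° *The sum $\Pi$.* The same jump rule gives

$$
\frac{d}{dt}\mathbb EZ_{1/2}^2=3\,\mathbb EZ_{1/2}^2+\frac94e^{5t/4},
$$

so $\mathbb EZ_{1/2}(t)^2\le3e^{3t}$. For a node $a$ born at time $t$, the inner sum in $\Pi$ is at most $Z_{1/2}(\tau-t)$ for the family of its first slot. Births weighted by $2^{h_a}$ have mean rate $6e^{3t}$. Nodes $1$ and $2$ contribute $O(e^{3\tau})$ in expectation. Thus

$$
\mathbb E\Pi\le Ce^{3\tau}+\int_0^\tau6e^{3t}\cdot3e^{3(\tau-t)}dt=O(s^{3/2}\ell^{7/4}).
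$$

3° *The sum $\Psi$.* The ages at which a node has children have intensity $\mathbb EY(x)=e^x$. Their pair intensity at $x<x'$ is

$$
\mathbb E[Y(x)(Y(x)+1)]\,e^{x'-x}=2e^{x+x'}.
$$

Given these ages, the children's subtrees are independent, with $\mathbb EN(t)\le e^{2t}$ and $\mathbb E\sqrt{N(t)}\le e^t$. So the expected contribution to $\Psi$ of a node of age $t$ is at most

$$
\int_0^te^xe^{2(t-x)}dx+2\Big(\int_0^te^xe^{t-x}dx\Big)^2\le(1+2t^2)e^{2t}.
$$

The root has the additional child $2$, which changes this bound by a constant factor. Nodes are born at mean rate $2e^{2t}$. Hence $\mathbb E\Psi=O(\tau^3e^{2\tau})=O(s\ell^{7/2})$. Markov's inequality now gives the stated bounds on $\Pi$ and $\Psi$.

4° *Large subtrees.* Restart at $m=\lfloor\sqrt\ell\rfloor$. A node of depth greater than $m$ is born after the restart, so its subtree is created by one of the $2m$ families. By (6), the probability that some family has more than $s/2$ slots at time $t_m+1$ is at most

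$$
2m\cdot\frac{3e^{4t_m+4}}{(s/2)^2}=O(1/m).
$$

Together with (7), this proves the claim.

5° *The data.* Given $\mathcal T$, the ratio $\bar D_{ij}/(d_{ij}+2\epsilon)$ is distributed as $\chi_n^2/n$. For $0<x<1$, we have the standard bound $\mathbb P(|\chi_n^2/n-1|>x)\le2e^{-nx^2/8}$. Take $x=1/(16(6\ell+2\epsilon))$. Since $d_{ij}\le6\ell$, a union bound over all pairs proves (3) for $n\ge C_\epsilon\ell^3$. □

### A.7. Proof of Lemma 2

*Proof.* 1° Put $c_1=1/(96e^6)$. We first find $a\ge0$ with $e^{2a}\le b$ and

$$
\mathbb P\big(N(a)\ge c_1b\ \text{ and }\ N(a+3)\le b\big)\ge c_1.\tag{8}
$$

If $b<24e^6$, take $a=0$ and use $\mathbb P(N(3)=1)=e^{-3}$. Otherwise, take $e^{2a}=b/(24e^6)$. By (6) and the Paley–Zygmund inequality, $S(a)\ge e^{2a}/2$ with probability at least $1/12$. By Markov's inequality, $S(a+3)>b$ with probability at most $1/24$. Since $S/2\le N\le S$, this proves (8).

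2° Restart at $m$. Call a node *useful* if it is born during

$$
J=[t_m-a-2,\ t_m-a-1]
$$

and its subtree satisfies the event in (8). Suppose that $|\sigma_m-t_m|\le1$. At time $\sigma_m$, a useful node has age in $[a,a+3]$. Its subtree is then a branch at its parent of size between $c_1b$ and $b$. So a node with at least $K/c_1$ useful children is $(b,K)$-heavy.

3° The assumption on $m$ gives

$$
e^{t_m-a-3}\ge AK,\qquad A:=e^{-3}/\sqrt{2c_0}.
$$

We can make $A$ as large as we wish by taking $c_0$ small. In particular, $J$ starts after time $1$.

Condition on the process up to time $1$, and consider a node present at that time. Its number of slots at the start of $J$ stochastically dominates a geometric variable of mean $AK$. This number is therefore at least $AK/2$ with probability at least $1/2$. Each of these slots independently produces a useful child at its first ring with probability at least $(1-e^{-1})c_1$. If $A$ is a large enough absolute constant, Chebyshev's inequality shows that the node gets at least $K/c_1$ useful children with overall probability at least $1/4$. These events are conditionally independent for distinct nodes, since they depend on disjoint sets of slots.

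4° Each of the $2m$ initial families has a fixed positive probability of creating a node $u$ and a child $u'$ of $u$ by time $1$. Given this, both nodes get at least $K/c_1$ useful children with probability at least $1/16$. The families are independent. For small $c_0$, Chebyshev's inequality shows that at least $c_0m$ of them succeed, except with probability $O(1/m)$. Their edges $\{u,u'\}$ are disjoint. Step 2° and (7) complete the proof. □

### A.8. Proof of Lemma 3

*Proof.* We use the following theorem of Biggins [13]. Consider a supercritical branching random walk whose offspring intensity has Laplace transform $\phi(z)$, finite for some $z>0$. Put $\mu(x)=\inf_{z\ge0}e^{zx}\phi(z)$. If $\mu(x)>1$, then almost surely on survival, the number of particles of generation $g$ at positions at most $xg$ is $\mu(x)^{g+o(g)}$.

The birth times of the nodes created by one family form such a walk, and it always survives. Its offspring intensity is $e^t\,dt$ on $t>0$. Thus $\phi(z)=1/(z-1)$ for $z>1$, and $\mu(x)=xe^{x+1}$ for $x>0$. In particular,

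$$
\mu(1/2)^2=e^3/4>1,\qquad\mu(2)=2e^3 .
$$

Restart at $m=\lfloor\ell^{10}\rfloor$, and fix one slot at the node $u=1$. By (6), (7) and Markov's inequality, w.h.p. $|\sigma_m-t_m|\le1$ and the family of this slot creates at most $s/\ell^9$ nodes of $\mathcal T$. These nodes form a union of branches at $u$. Put $k=\lfloor(t_m-4)/3\rfloor$, so that $e^{6k}=s^{1-o(1)}$.

Fix a small $\delta>0$. By Biggins' theorem, w.h.p. the family creates at least $(e^{3-\delta}/4)^k$ nodes of generation $2k+6$ by time $k+3$. Given these nodes and their birth times, their subtrees are independent copies of the same process. With probability tending to one, such a node has at least $(2e^{3-\delta})^k$ descendants $k$ generations below it by age $2k$. By Markov's inequality, w.h.p. at least half of the nodes do.

All these descendants are born by time $3k+3\le t_m-1$, so they belong to $\mathcal T$. They are at distance $3k+6$ from $u$. Two of them below the same node of generation $2k+6$ are at distance at most $2k$. The number of such pairs is at least

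$$
c\,(e^{3-\delta}/4)^k(2e^{3-\delta})^{2k}=c\,e^{(9-3\delta)k}=s^{3/2-\delta/2-o(1)}.
$$

Taking $\delta\le\eta$ proves the lemma. □

### A.9. Proof of Theorem 1

*Proof.* Assume the conclusions of Lemma 1, and let $s$ be large. By Proposition 1(b), all $\lambda_i$ are at most

$$
\Lambda:=7\ell\max\{1,\sqrt{\gamma/s}\}.
$$

1° Suppose that $\gamma>s$. Every node then has at least $s/(98\ell^2)$ learned neighbors. Hence $|\mathcal E_0|\ge s^2/(196\ell^2)$ and $\kappa\le98\ell^2$. This gives $s^2/\ell^7\le\kappa|\mathcal E_0|\le s^2\ell^7$. With Proposition 4(a), both claims follow in this case.

2° Suppose that $\gamma\le s$, so $\Lambda=7\ell$. Put $K=17000\Lambda^3$ and $m_b=\lfloor c_0s/(K^2b)\rfloor$. Apply Lemma 2 to every $b\in\{1,2,4,\dots\}$ with $m_b\ge\sqrt\ell$. The failure probabilities sum to $O(1/\sqrt\ell)$, and the events do not depend on $\gamma$. Assume that they all hold.

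Let $b$ be the largest power of two with $b-1\le\gamma/(4\Lambda^2)$. Then $\gamma<8\Lambda^2b$, so

$$
33\Lambda(1+64\gamma)\le33\cdot513\,\Lambda^3b<Kb.
$$

By Proposition 2(a), every $(b,K)$-heavy node has radius at most $1/4$. By Proposition 2(b), no learned edge crosses a tree edge between two such nodes. Thus $\kappa\ge c_0m_b$ if $m_b\ge\sqrt\ell$. Otherwise, we use $\kappa\ge1$. In both cases,

$$
\kappa\ge\frac{cs}{b\,\ell^{13/2}}.\tag{9}
$$

By Proposition 1(b), every node has at least $\max\{1,2(b-1)\}\ge b$ learned neighbors. So $|\mathcal E_0|\ge sb/2$, and (9) gives $\kappa|\mathcal E_0|\ge s^2/\ell^7$.

3° Suppose that $\gamma\le s$ and $n=\infty$. We have $\sum_a|\mathcal T_a|=\sum_i(h_i+1)\le s(3\ell+1)$. So Proposition 4(b) gives $|\mathcal E_0|\le2(1+8\gamma)s\ell^4$. Every component has at least $1+\gamma/(2\Lambda^2)$ nodes, so $\kappa(1+8\gamma)\le16\Lambda^2s$. By Proposition 4(a),

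$$
(M+1)|\mathcal E_0|=\kappa|\mathcal E_0|\le32\Lambda^2s^2\ell^4\le s^2\ell^7 .\qquad\square
$$

### A.10. Proof of Theorem 2

*Proof.* We keep the events and the notation of Section A.9.

1° *Lower bound.* Fix $\eta>0$, and take $u$, $k$ and the pairs given by Lemma 3. Suppose that $\mathcal E\subseteq\mathcal E_\theta$, so that $\kappa=1$. If $\gamma\le s$, then (9) gives $\gamma/\Lambda^2\ge4(b-1)\ge s/\ell^7$. If $\gamma>s$, then $\gamma/\Lambda^2=s/(49\ell^2)\ge s/\ell^7$ as well.

Let $h=3k+6$. This is a distance in $\mathcal T$, so $h\le6\ell\le\Lambda$. For a branch $B$ of size at most $s/\ell^9$, we get

$$
4h|B|(\lambda_u+h)^2\le96\Lambda^2s/\ell^8<\gamma .
$$

By Proposition 3, each of the pairs has $r_i,r_j>r_u+k+1$. Hence $w_{ij}>2r_u+2-\zeta$.

On the other hand, a tree edge at $u$ has weight greater than $\theta\ge0$. Proposition 1(a) therefore gives $\theta<2r_u+3\zeta$. So all the pairs belong to $\mathcal E_\theta$, and $|\mathcal E_\theta|\ge s^{3/2-\eta}$.

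2° *Upper bound.* Fix the instance and let $\gamma\to\infty$. Since $\gamma\le2(s-1)\max_i\lambda_i^2$, the largest $\lambda_i$ tends to infinity. By Proposition 1(a), all $\lambda_i$ do, with bounded differences. Thus all weights are eventually positive, and

$$
\frac{\gamma}{\lambda_i\lambda_1}=\frac{v_i}{\lambda_1}\to2(s-1).
$$

Put $R_i=\sum_{j\ne i}\bar D_{ij}$. Computing $v_i-v_1$ from each of the two equations in (2) gives

$$
(s-2)(\lambda_i-\lambda_1)-(R_i-R_1)=-\frac{\gamma}{\lambda_i\lambda_1}(\lambda_i-\lambda_1).
$$

Therefore $r_i-r_1\to(R_i-R_1)/(3s-4)$.

The triangle inequality gives $R_i-R_1\le(s-2)(h_i+2\zeta)$. For a lower bound, let $P$ be the set of non-root nodes on the path from $1$ to $i$. By Lemma 1,

$$
\sum_j(d_{ij}-d_{1j})=\sum_{a\in P}(s-2|\mathcal T_a|)\ge-s\sqrt\ell .
$$

Thus $R_i-R_1\ge-s(\sqrt\ell+2\zeta)$. For all sufficiently large $\gamma$, we conclude that

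$$
-\sqrt\ell/2\le r_i-r_1\le h_i/3+1/4\quad\text{for all }i .
$$

Take $\theta=2r_1-\sqrt\ell-2$, which is positive for large $\gamma$. Every tree edge has weight at least $2r_1-\sqrt\ell-1-\zeta>\theta$. So $\mathcal E\subseteq\mathcal E_\theta$.

Every pair in $\mathcal E_\theta$ satisfies $d_{ij}<(h_i+h_j)/3+\sqrt\ell+3$. If $a$ is its last common ancestor, then $h_i+h_j=2h_a+d_{ij}$. Hence $d_{ij}-h_a\le2\sqrt\ell$ for large $s$. The pair contributes at least $2^{h_a-d_{ij}}$ to $\Pi$. It follows that

$$
|\mathcal E_\theta|\le2^{2\sqrt\ell}\,\Pi\le s^{3/2+o(1)} .\qquad\square
$$

### A.11. Proof of Theorem 3

*Proof.* (a) Put $\Lambda_0=2\epsilon+26$ and $\gamma_0=256(2\epsilon+31)^2$, and fix an integer $K>33\Lambda_0(1+64\gamma_0)$. Consider the following configuration. Two adjacent nodes $u,u'$ are each adjacent to $K$ leaves. One further branch at $u$ is a path of eight nodes, attached at its end. Let $i$ and $j$ be the nodes of this path at distances $8$ and $6$ from $u$.

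We claim that, under (3), $\{u,u'\}\in\mathcal E_\theta$ implies $\{i,j\}\in\mathcal E_\theta$. Each copy of the configuration then contains a missed edge or a false edge.

Let $w_{uu'}>\theta$, and suppose first that $\gamma\le256(\lambda_u+8)^2$. By Proposition 1(a), the edge from $u$ to each of its leaves has weight at least $2r_u-3$. So $\gamma\ge K\lambda_u(2\lambda_u-2\epsilon-3)$. Since $K\ge256$, this gives

$$
\lambda_u(2\lambda_u-2\epsilon-3)\le(\lambda_u+8)^2,
$$

and hence $\lambda_u\le2\epsilon+23$. Then $\gamma\le\gamma_0$, and all leaves of $u$ and $u'$ have $\lambda\le\Lambda_0$. Proposition 2 with $b=1$ now gives $w_{uu'}=0$, a contradiction.

Therefore $\gamma>256(\lambda_u+8)^2$. Proposition 3 gives $r_i>r_u+5/3$ and $r_j>r_u+1$. Thus

$$
w_{ij}>2r_u+2/3-\zeta>2r_u+3\zeta\ge w_{uu'}>\theta,
$$

which proves the claim.

Now restart at $m=\lfloor s/100\rfloor$. By (7), $\sigma_m\in[1,4]$ w.h.p. Each family has a positive probability, depending only on $K$, of creating exactly this configuration by time $1$, with $u$ as its first node, and creating nothing more until time $4$. By independence, w.h.p. $\mathcal T$ contains at least $c'_\epsilon s$ disjoint copies, for some $c'_\epsilon>0$. So $|\mathcal E\,\triangle\,\mathcal E_\theta|\ge c'_\epsilon s$, and

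$$
F(\mathcal E_\theta)=\frac{2|\mathcal E\cap\mathcal E_\theta|}{2|\mathcal E\cap\mathcal E_\theta|+|\mathcal E\,\triangle\,\mathcal E_\theta|}\le\frac2{2+c'_\epsilon}.
$$

(b) Let $p_u$ be the number of leaves adjacent to $u$. Let $K$ range over the powers of two in $[1+1/\epsilon,\ s^{1/4}]$. Apply Lemma 2 with $b=1$ and $m=\lfloor c_0s/K^2\rfloor$. W.h.p., for each such $K$, at least $cs/K^2$ nodes have $p_u\ge K$. Also $\sum_{K\le p}K^2\le4p^2/3$. By Proposition 4(c), for all $\alpha,\beta>0$ and large $s$,

$$
|\mathcal E_0|\ge\sum_{u:\,p_u\ge1+1/\epsilon}\frac{p_u^2}4\ge\frac3{16}\sum_KK^2\,|\{u:p_u\ge K\}|\ge cs\ell .
$$

Hence $F^*\le C/\ell$.

For the converse, take $\gamma=1$. Suppose that a learned edge joins two nodes at distance at least $3$. One of them, say $i$, has $r_i>3/2$. By Proposition 1(a), a tree neighbor $i'$ of $i$ has $r_{i'}>1/2$. Then $w_{ii'}>1$, so $\lambda_iv_i>3/2$, which is impossible.

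All learned edges thus join nodes at distance at most $2$. The number of such pairs is $X_{s-1}/2$, where $X_m$ is the sum of squared degrees of the PA tree with $m$ edges. The attachment rule gives $X_1=2$ and $\mathbb EX_{m+1}=(1+1/m)\mathbb EX_m+2$. Hence $\mathbb EX_m=2m\sum_{k\le m}1/k$. By Markov's inequality, $|\mathcal E_0|\le s(\ell+1)/\delta$ with probability at least $1-\delta$.

The learned graph has no isolated node, so Proposition 4(a) gives $|\mathcal E\cap\mathcal E_0|=s-\kappa\ge s/2$. Consequently, for large $s$,

$$
F^*\ge\frac{s}{s+s(\ell+1)/\delta}\ge\frac{\delta}{2\ell}.\qquad\square
$$
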